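# How Many Sampling Rates Does Laplace Transform Based Learning of Markov Semigroups Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The resolvent of a Markov generator can be learned from one trajectory by discretizing a Laplace transform. With evenly spaced data, Kostic et al. (2025) reach operator norm error $\varepsilon$ from about $\varepsilon^{-3-2\beta/\alpha}$ observations, where $\alpha$ measures regularity and $\beta$ the spectral decay of the kernel. They leave unevenly sampled single trajectories open. Under their assumptions, we determine up to logarithms the minimax sample complexity when $k$ different time steps may be used, for every $k$, $\alpha\in[1,2]$ and $\beta\in(0,1]$. For $\alpha=1$ it is
$$\varepsilon^{-2-2\beta-2/(3^k-1)}.$$
Thus every additional sampling rate improves the exponent, and about $\log_3\log(1/\varepsilon)$ rates are necessary and sufficient to match an unrestricted schedule. For $\alpha>1$ the improvement stops after finitely many rates, whose number we compute. The lower bounds hold for all estimators, already for reversible processes with continuous paths. Explicit multi-rate estimators attain them for sectorial generators.

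## 1 Introduction

Continuous-time Markov processes are standard models in molecular dynamics, finance and climate science. Their dynamics are encoded in an infinitesimal generator $L$. This operator is usually unbounded, so it is convenient to learn its resolvent, which is the Laplace transform of the transfer operators.

The process can only be recorded at finitely many times. A short time step resolves fast dynamics but spends the budget on a short stretch of the trajectory. A long step does the opposite. In a simulation, and in many experiments, one can switch between a few steps. This paper determines what each additional step is worth.

**Related work.** Kostic et al. (2025) introduced the Laplace transform based estimator LaRRR. For one evenly sampled trajectory, their Theorem 6.2 gives the rate $n^{-\alpha/(3\alpha+2\beta)}$, up to logarithms and a rank truncation bias. Their Table 1 displays the faster regression rate $n^{-\alpha/(2\alpha+2\beta)}$, familiar from transfer operator and physics-informed learning (Kostic et al., 2023; 2024). They prove that rate when $n$ counts independent, finely sampled trajectories. Later work treats general Toeplitz filters (Kostic et al., 2026) and sharp quadrature errors (Castillo, 2026), both on a uniform grid.

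In policy evaluation, Zhang et al. (2023) optimize a single time step under a data budget for linear systems. Mou (2025) shows that ellipticity reduces the variance of temporal difference estimates. Random sampling is classical (Duffie & Glynn, 2004). With exponential steps, the transition operator of the sampled chain is a multiple of the resolvent, but all $n$ steps are then different. We know of no earlier bound in terms of the number of distinct steps.

Several of our tools are borrowed. Allocating samples across grids follows multilevel Monte Carlo (Giles, 2008) and resembles multiple-tau correlation (Schätzel et al., 1988). Our second algorithm uses multi-step temporal differences (Sutton, 1988; Duan & Wainwright, 2022). Our pigeonhole argument over scales, and the resulting $\log\log$ threshold, have counterparts in batched bandits (Perchet et al., 2016; Gao et al., 2019).

**Contributions.** We prove a necessary condition on any sampling schedule at each time scale, and deduce a lower bound for schedules with $k$ distinct steps. We match this bound for all $k$, $\alpha$ and $\beta$ with trajectories sampled in bursts. Two steps already give a polynomial gain over every estimator that uses evenly spaced data. When $\alpha>1$ and $\alpha-1\le2\beta\le3-\alpha$, the regression rate is optimal, and reaching it takes exactly $1+\lceil\log_3\frac{\alpha}{\alpha-1}\rceil$ distinct steps.

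## 2 Background

**Markov theory.** Let $(X_t)_{t\ge0}$ be a stationary Markov process on $\mathcal X$ with invariant law $\pi$. Its transfer operators $A_tf=\mathbb E[f(X_t)\mid X_0=\cdot]$ are assumed to form a strongly continuous semigroup on $L^2_\pi$, with generator $L$. The generator is *sectorial* with angle $\theta\in[0,\pi/2)$ if $|\Im\langle Lf,f\rangle|\le-\tan\theta\,\Re\langle Lf,f\rangle$ on its domain. It has *gap* $w_\star>0$ if $\Re\langle Lf,f\rangle\le-w_\star\|f\|^2$ for centered $f$. In that case $\|A_tf\|\le e^{-w_\star t}\|f\|$ for centered $f$.

**Resolvent operator.** We choose the unit of time so that the shift parameter is one, and write
$$E_t=e^{-t}A_t,\qquad R=(I-L)^{-1}=\int_0^\infty E_t\,dt .$$

**Kernels.** Let $\mathcal H$ be a separable reproducing kernel Hilbert space with measurable feature map $\phi$, and let $S:\mathcal H\to L^2_\pi$ be the injection. Put
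$$C=S^*S,\qquad C_\gamma=C+\gamma I,\qquad D=(SS^*)^{1/2},\qquad H=S^*RS.$$
We write $(u\otimes v)f=\langle v,f\rangle u$, and $\mathrm{sv}_i$ for the $i$-th singular value.

## 3 Problem formulation

The error of an estimator $\widehat G:\mathcal H\to\mathcal H$ is $\mathcal E(\widehat G)=\|RS-S\widehat G\|_{\mathcal H\to L^2_\pi}$. Fix $\alpha\in[1,2]$, $\beta\in(0,1]$ and constants $\theta,w_\star,c_\star$. We use the hypotheses of Kostic et al. (2025, Theorem 6.2), with the kernel normalized:

- **(BK)** *Boundedness.* $\|\phi(x)\|\le1$ for all $x$.
- **(RC)** *Regularity.* $HH^*\preceq c_\star^2C^{1+\alpha}$.
- **(SD)** *Spectral decay.* $\lambda_i(C)\le c_\star i^{-1/\beta}$ for all $i$.

Given a kernel satisfying (BK), let $\mathcal P$ be the class of processes that have angle $\theta$ and gap $w_\star$, satisfy (RC) and (SD), and for which $S$ has dense range. The law $\pi$ is unknown.

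A *schedule* is a deterministic sequence $t_0<\dots<t_n$ with steps $\Delta_i=t_i-t_{i-1}$. The data are $X_{t_0},\dots,X_{t_n}$. The schedule has *$k$ rates* if its steps take at most $k$ distinct values, in any order. It *reaches accuracy $\varepsilon$* if some estimator satisfies $\mathbb P(\mathcal E(\widehat G)\le\varepsilon)\ge3/4$ for every process in $\mathcal P$.

Let $N_k(\varepsilon)$ be the least $n$ for which a schedule with $k$ rates reaches accuracy $\varepsilon$. The value $k=\infty$ means no restriction.

**Notation.** Throughout, $\varepsilon$ is sufficiently small, and
$$a=\alpha-1,\quad \rho=\min(2\beta,2-a),\quad \nu=2\beta-\rho\in[0,a],$$
$$\sigma=\varepsilon^{1/\alpha},\quad\gamma=\sigma^2,\quad\Lambda=\lceil10\log(1/\varepsilon)\rceil .$$
We write $x\lesssim y$ for $x\le cy$, and $x\lessapprox y$ for $x\le c\Lambda^cy$. The constants $c$ and the threshold on $\varepsilon$ depend only on $\alpha,\beta,\theta,w_\star,c_\star$, and never on $k$.

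## 4 Approach and main results

The following heuristic for $\alpha=1$ explains the result. The part of the Laplace integral over times up to $s$ has size $s$, and it must be learned in about $J=\varepsilon^{-2\beta}$ directions. This takes $Js^2/\varepsilon^2$ stretches of trajectory of length $s$. At step $h\le s$, one stretch costs $s/h$ observations. Steps much longer than $s$ reveal nothing about this scale.

With steps $h_1>\dots>h_k$, the scale just below $h_{j-1}$ must therefore be learned with step $h_j$. This suggests
$$n\gtrsim J\varepsilon^{-2}\max_j\frac{h_{j-1}^3}{h_j},\qquad h_0=1,\quad h_k\lesssim\varepsilon .$$
Equalizing the $k$ ratios makes each of them $\varepsilon^{-2/(3^k-1)}$.

For $\alpha>1$, sectoriality and (RC) force the directions with small kernel eigenvalues to decorrelate quickly. This changes the cost of each scale. To describe it, set
$$\psi(0)=-(\rho-a)_+,\qquad\psi(x)=3x-2\beta\min(1,x/a)\quad(x>0),$$
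with $x/0=\infty$. For $r\ge\rho$, define $x_j=x_j(r)$ and then $r_k$ by
$$x_0=0,\qquad x_{j+1}=r+\psi(x_j),\qquad r_k=\min\{r\ge\rho:\ x_k(r)\ge\alpha\},\qquad r_\infty=\rho. \tag{1}$$
Informally, $\sigma^{x_j}$ is the shortest time scale that $j$ rates can reach with $\varepsilon^{-2}\sigma^{-r}$ observations. We prove that, for the worst kernel and up to logarithms,
$$N_k(\varepsilon)=\varepsilon^{-2-r_k/\alpha}.$$
When $a\le2\beta$, the recursion has the closed form
$$r_k=\rho+\frac{\big(2-(3^{k-1}-1)(2a-\nu)\big)_+}{3^k-1}. \tag{2}$$

| $(\alpha,\beta)$ | Kostic et al. (2025) | $k=1$ | $k=2$ | $k=3$ | $k=\infty$ |
|---|---|---|---|---|---|
| $(1,1/2)$ | 4 | 4 | 3.25 | 40/13 | 3 |
| $(5/4,1/2)$ | 3.8 | 3.6 | 2.9 | 2.8 | 2.8 |
| $(2,1)$ | 4 | 3 | 2.5 | 2.5 | 2.5 |

*Table 1. Exponent of $1/\varepsilon$ in the number of observations. The earlier result is an upper bound. The other entries are minimax.*

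## 5 Learning algorithms

Let $k_\star=\min\{k:r_k=\rho\}$, which is finite for $\alpha>1$ (Lemma A.1). If $\alpha>1$, we replace $k$ by $\min(k,k_\star)$. If $\alpha=1$, we replace it by $\min(k,\Lambda)$. This changes $\varepsilon^{-r_k/\alpha}$ by at most a factor two. With $r=r_k$ we then have $0<x_1<\dots<x_k$ and $x_{k-1}<\alpha\le x_k$.

**Schedule.** For a large constant $c_1$ and $1\le j\le k$, put
$$N=\Lambda^{c_1}\varepsilon^{-2}\sigma^{-r},\qquad s_0=\Lambda,\qquad s_j=\sigma^{x_j},\qquad h_j=\frac{s_j\cos\theta}{3\Lambda},\qquad\ell_j=\Big\lceil\frac{2s_{j-1}}{h_j}\Big\rceil .$$
A *burst of level $j$* consists of $2\ell_j$ consecutive observations $Y_0,\dots,Y_{2\ell_j-1}$ at step $h_j$. Record $B_j=\lceil N/\ell_j\rceil$ bursts of each level $j$. Separate successive bursts by $\lceil1/h_1\rceil$ steps of length $h_1$. This schedule has $k$ rates.

**Weights.** Let $\chi$ be the distribution function of one plus the average of $2\Lambda$ independent uniform variables on $[0,1]$. The cutoff $\chi_s(t)=\chi(t/s)$ rises from 0 at $t=s$ to 1 at $t=2s$. For $0\le q\le\ell_j$ and a function $\varphi$ that vanishes beyond $2s_{j-1}$, define
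$$\widehat T_{j,q}=\frac1{B_j\ell_j}\sum_{\text{bursts of level }j}\ \sum_{i<\ell_j}\phi(Y_i)\otimes\phi(Y_{i+q}),\qquad\widehat T_j[\varphi]=h_j\sum_{q=0}^{\ell_j}\varphi(qh_j)e^{-qh_j}\widehat T_{j,q},$$
$$\widehat C=\widehat T_{1,0},\qquad\widehat H=\sum_{j=1}^k\widehat T_j[\chi_{s_j}-\chi_{s_{j-1}}].$$

**Algorithm 1 (for $\alpha+2\beta\le3$, that is, $\nu=0$).** Return $\widehat G=\widehat C_\gamma^{-1}\widehat H$.

This is the ridge version of LaRRR with a different matrix of weights. In the remaining range, we replace the tail of the Laplace integral by the unknown resolvent itself, at several horizons.

**Algorithm 2 (for $\alpha+2\beta>3$).** For $0\le m<M=\lceil\log_2(1/\sigma)\rceil$, put $\sigma_m=2^{-m}$, $\gamma_m=\sigma_m^2$, $u_m=\Lambda\sigma_m^a$, and
$$\widehat K_m=\widehat T_1[\chi_{u_m}'],\qquad\widehat U_m=\widehat H-\widehat T_1[\chi_{u_m}-\chi_{s_0}].$$
Return the linear operator
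$$\widehat Gf=\arg\min_{g\in\mathcal H}\ \sum_{m<M}\big\|\widehat C_{\gamma_m}^{-1/2}\big((\widehat C-\widehat K_m)g-\widehat U_mf\big)\big\|^2+\varepsilon^2\|\widehat C_\gamma^{-a/2}g\|^2. \tag{3}$$

Both algorithms reduce to linear algebra in the span of the observed features.

## 6 Statistical learning guarantees

We start with a constraint on every schedule.

**Proposition 6.1.** *There are a continuous kernel satisfying (BK) on a closed subset of $\mathbb R^2$ and a constant $c_0(\beta)$ with the following property. Let $c_\star\ge c_0(\beta)$ and $w_\star\le1/3$. Suppose that a schedule with $n\le\varepsilon^{-5}$ reaches accuracy $\varepsilon/100$. For $s\in[\varepsilon,1]$ and $\varsigma\in[\sigma,1]$, put*
$$\tau=\min(s,\varsigma^a),\qquad J=\min\big(\varsigma^{-2\beta},\ \tau s^{-1}\varsigma^{-2}\big).$$
*Then*
$$\sum_{i:\ \Delta_i\le\Lambda s}\min(1,\Delta_i/\tau)>Js^2/\varepsilon^2. \tag{4}$$
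*This remains true if $\mathcal P$ is restricted to reversible processes with continuous paths.*

**Theorem 6.2 (lower bound).** *For the kernel and class of Proposition 6.1, and every $1\le k\le\infty$,*
$$N_k(\varepsilon)\gtrsim\varepsilon^{-2-r_k/\alpha}/\log(1/\varepsilon).$$

*Proof sketch.* For each $s$ we build processes that forget their past in time $s$ and whose resolvents differ by order $\varepsilon$. Telling them apart requires (4). The scales $\sigma^{x_0},\dots,\sigma^{x_k}$ define $k+1$ disjoint ranges of step lengths. A schedule with $k$ rates misses one range, and so violates (4) at that scale unless $n$ is large. The full proofs are in App. B. $\square$

**Theorem 6.3 (upper bound).** *For every kernel satisfying (BK), all $\theta,w_\star,c_\star$, and every $1\le k\le\infty$,*
$$N_k(\varepsilon)\lessapprox\varepsilon^{-2-r_k/\alpha}.$$
*The bound is attained by the schedules and algorithms of Sec. 5.*

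*Proof sketch.* The semigroup is analytic, so each grid integrates its smoothly truncated piece of the Laplace transform with error $\lessapprox e^{-\Lambda}$. The only significant integration bias comes from omitting times below $2s_k\le2\varepsilon$. Recursion (1) equalizes the variances of the levels. The full proof is in App. C. $\square$

**Corollary 6.4 (number of rates).** *Consider the kernel and class of Proposition 6.1.*

1. *If $\alpha=1$, every fixed $k$ is polynomially worse than $k+1$. For $k=k(\varepsilon)$, the ratio $N_k/N_\infty$ is bounded by a power of $\log(1/\varepsilon)$ if and only if*
$$k\ge\log_3\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}-O(1).$$
2. *If $\alpha>1$ and $k$ is fixed, this ratio is so bounded if and only if $k\ge k_\star$. Always $k_\star\ge2$, and when $a\le2\beta$,*
$$k_\star=1+\Big\lceil\log_3\Big(1+\frac2{2a-\nu}\Big)\Big\rceil .$$

*Proof.* By the two theorems, $\log(N_k/N_\infty)=\alpha^{-1}(r_k-\rho)\log(1/\varepsilon)+O(\log\Lambda)$, uniformly in $k$. Now use (2) and $r_1=\max(\alpha,1+\rho)>\rho$. $\square$

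**Comparison to other approaches.** For $\alpha=1$, the exponent of Kostic et al. (2025, Theorem 6.2) is optimal for evenly spaced data and is the first term of our sequence. The rate in their Table 1 corresponds to $r=2\beta$. It cannot be attained from one evenly sampled trajectory unless $(\alpha,\beta)=(2,1)$. With $k_\star$ rates it is attained if $\alpha>1$, and strictly improved to $n^{-\alpha/(\alpha+3)}$ if $\alpha+2\beta>3$.

Their bound for multiple trajectories grows with the ratio $\kappa$ of the longest step to the shortest. Here a large $\kappa$ is necessary for any gain. Indeed, (4) with $s=\varepsilon$ forces some step to be at most $\Lambda\varepsilon$, so all steps are at most $\kappa\Lambda\varepsilon$. Then (4) with $s=1$ and $\varsigma\in\{\sigma,1\}$ gives $n>\varepsilon^{-2-r_1/\alpha}/(\kappa\Lambda)$.

## 7 Conclusion

We determined the minimax exponent of resolvent learning for every number of sampling rates. A few rates recover most of the loss caused by even sampling. In the basic case $\alpha=1$, no fixed number recovers all of it.

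The bounds leave logarithmic gaps. They count recorded states rather than simulated time, and they concern deterministic schedules. The lower bounds use one particular kernel and diffusions on planar graphs, so smaller classes, such as uniformly elliptic SDEs, may be easier. We make no optimality claim about individual eigenvalues.

# Supplementary Material

App. A collects three preliminary lemmas. App. B proves the lower bounds and App. C the upper bound.

## A Background

### A.1 The recursion

**Lemma A.1.** *Let $r\ge\rho$ and $j\ge1$. Then $x_j(r)$ is continuous and strictly increasing in $r$, and*
$$\nu\le x_1\le x_j-x_{j-1}\le r+2x_{j-1}.$$
*If $a\le2\beta$, then $x_1\ge a$ and (2) holds. Moreover, $r_k\le r_1=\max(\alpha,1+\rho)\le3$, and $x_k(r_k)=\alpha$ whenever $r_k>\rho$. If $\alpha>1$, then $k_\star<\infty$.*

*Proof.* The upper bound on the increments follows from $\psi(x)\le3x$.

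Suppose $a\le2\beta$. Then $\rho\ge a$ and $x_1=a+r-\rho\ge a\ge\nu$. By induction, $x_j\ge x_1$ and $x_{j+1}=3x_j+r-\rho-\nu$ for $j\ge1$. Hence $x_{j+1}-x_j\ge x_1$, and
$$2x_k=(3^k-1)(r-\rho)+3^{k-1}(2a-\nu)+\nu .$$
This gives (2).

Suppose $a>2\beta$. Then $\nu=0$ and $x_1=r$. The function $\psi$ is continuous and increasing with $\psi(x)\ge2x$, so $x_{j+1}-x_j\ge r$.

In both cases $x_k(\rho)\ge k\min(a,\rho)$, and the remaining claims follow. $\square$

### A.2 Consequences of regularity

By Douglas' factorization lemma, (RC) says that $H=C^{(1+\alpha)/2}G_0$ with $\|G_0\|\le c_\star$. Since $S^*$ is injective, this is equivalent to
$$RS=SG_\star,\qquad G_\star=C^{a/2}G_0,\qquad\|G_0\|\le c_\star. \tag{5}$$
By the polar decomposition of $S$, it is also equivalent to $\|D^{-\alpha}RD\|\le c_\star$. Let $Q_t$ be the spectral projector of $D$ on $[0,t]$.

**Lemma A.2.** *For every process in $\mathcal P$, $\|Q_tR\|\lesssim t^a$ for $t>0$, and $\mathrm{sv}_i(R)\lesssim i^{-a/(2\beta)}$.*

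*Proof.* For $a=0$, use $\|R\|\le1$. Let $a>0$. By (RC),
$$\|Q_tR(I-Q_{t'})\|\le c_\star t^\alpha/t'.$$
So the projectors $P_m=Q_{2^{-m}t}-Q_{2^{-m-1}t}$ satisfy $\|P_mRP_m\|\le2c_\star(2^{-m}t)^a$. Their sum over $m\ge0$ is $Q_t$, because $D$ is injective.

With $u=Rf$ we have $\langle Rf,f\rangle=\langle u,(I-L)u\rangle$. Thus the numerical range of $R$ lies in the sector $|\arg z|\le\theta$. In particular $W=(R+R^*)/2\succeq0$, and
$$\|Q_tWQ_t\|=\|W^{1/2}Q_tW^{1/2}\|\le\sum_m\|W^{1/2}P_mW^{1/2}\|=\sum_m\|P_mWP_m\|\lesssim t^a .$$
The norm of an operator is at most twice its numerical radius, so $\|Q_tRQ_t\|\le2\|Q_tWQ_t\|/\cos\theta$. Adding $\|Q_tR(I-Q_t)\|\le c_\star t^a$ proves the first claim.

For the second claim take $t^2=c_\star i^{-1/\beta}$, so that $I-Q_t$ has rank less than $i$. $\square$

### A.3 Integration with smooth cutoffs

A sectorial generator with angle $\theta$ generates a semigroup that is holomorphic and contractive on $|\arg t|<\pi/2-\theta$ (Kato, 1995, Theorem IX.1.24). Cauchy's estimates give
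$$\|LA_t\|\le(t\cos\theta)^{-1},\qquad\|\partial_t^qE_t\|\le q!\,(t\cos\theta)^{-q}. \tag{6}$$

**Lemma A.3.** *If $h\le s\cos\theta/(3\Lambda)$ and $\varphi\in\{\chi_s,s\chi_s'\}$, then*
$$\Big\|h\sum_{q\ge0}\varphi(qh)E_{qh}-\int_0^\infty\varphi(t)E_t\,dt\Big\|\lesssim se^{-\Lambda}.$$

*Proof.* For $q\le\Lambda+1$, the derivative $\chi^{(q)}$ is a $q$-fold difference quotient, with step $1/(2\Lambda)$, of a continuous distribution function. So it is continuous and bounded by $(4\Lambda)^q$.

Let $F(t)=\varphi(t)E_t$, extended by zero for $t<s$. By Leibniz' rule and (6), $\|F^{(\Lambda)}(t)\|$ is at most $4\Lambda(5\Lambda/(s\cos\theta))^\Lambda$ on $[s,2s]$, and at most $(\Lambda/(t\cos\theta))^\Lambda$ beyond $2s$. The function $F$ and its derivatives decay exponentially. Poisson summation and $\Lambda$ integrations by parts bound the error by
$$\sum_{l\ne0}\Big(\frac h{2\pi|l|}\Big)^{\Lambda}\int\|F^{(\Lambda)}\|\lesssim\Lambda s\Big(\frac5{6\pi}\Big)^\Lambda\lesssim se^{-\Lambda}.\qquad\square$$

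## B Lower bounds

Fix $s,\varsigma,\tau,J$ as in Proposition 6.1. Then $\varepsilon\le\tau\le s\le1$, $\varepsilon\le\varsigma^\alpha$ and $J\ge1$. Put
$$\bar J=\lceil4000J\rceil,\qquad p=\frac\tau{s+\tau}\le\frac12,\qquad\delta=\frac\varepsilon{2\sqrt{s\tau}}\le\frac12 .$$
In this appendix, implicit constants depend only on $\beta$.

### B.1 A family of finite chains

The state space $\mathcal V$ consists of two *hubs* $\zeta\in\{\pm1\}$ and $2\bar J$ *cells*. By the Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9), there are at least $2^{\bar J/8}$ vectors $\omega\in\{\pm1\}^{\bar J}$ at pairwise Hamming distance at least $\bar J/8$. For each of them, let $b=\delta(\omega,-\omega)$ on the cells and $b=0$ on the hubs.

The only jumps are between a hub $\zeta$ and a cell $y$, with rates
$$L_b(\zeta,y)=\frac{1+\zeta b_y}{2\bar Js},\qquad L_b(y,\zeta)=\frac{1+\zeta b_y}{2\tau}.$$
All these chains are reversible for the same law, $\pi(\zeta)=(1-p)/2$ and $\pi(y)=p/(2\bar J)$. Note that $\min\pi\gtrsim\varsigma^2\ge\varepsilon^2$.

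**Spectrum.** Let $z$ equal $\zeta$ on the hubs and zero on the cells. Let $1_c$ be the indicator of the cells, and let $\mathcal W$ be the space of centered functions supported on the cells. With $\mathcal U=\mathrm{span}(1,1_c)$, we have the orthogonal decomposition $L^2_\pi=\mathcal U\oplus\mathbb Rz\oplus\mathcal W$.

On $\mathcal U$, the eigenvalues of $L_b$ are $0$ and $-1/s-1/\tau$, with eigenfunctions $1$ and $1_c-p$. On $\mathcal W\cap b^\perp$ we have $L_b=-I/\tau$. Finally,
$$L_bz=-z/s+b/\tau,\qquad L_bb=\delta^2z/s-b/\tau.$$
In the orthonormal basis $(z/\|z\|,b/\|b\|)$ this gives
$$-L_b=\begin{pmatrix}1/s&-\delta/\sqrt{s\tau}\\-\delta/\sqrt{s\tau}&1/\tau\end{pmatrix},\qquad R_b=\frac1{\mathsf d}\begin{pmatrix}s(1+\tau)&\varepsilon/2\\\varepsilon/2&\tau(1+s)\end{pmatrix}, \tag{7}$$
where $\mathsf d=(1+s)(1+\tau)-\delta^2\in[3/4,4]$. The first matrix dominates $(1-\delta)\,\mathrm{diag}(1/s,1/\tau)$. So the gap is at least $1/(2s)$.

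**Kernel.** Round $\varsigma^2Js/\tau\le1$ down to a power of two, $\vartheta$. Use the feature vector
$$\tfrac13\big(1,\ z,\ 1_c,\ (\sqrt\vartheta\,1_{\{y\}})_{y\text{ cell}}\big).$$
Its squared norm is at most $1/3$, and its coordinates span all functions on $\mathcal V$. With $\varsigma_1^2=\vartheta p/(2\bar J)\asymp\varsigma^2$,
$$9D^2=1\otimes1+z\otimes z+1_c\otimes1_c+\varsigma_1^2\,\mathrm{diag}(1_c).$$
There are $2\bar J+2\lesssim J$ eigenvalues, and all but three are at most $\varsigma^2\le J^{-1/\beta}$. Hence (SD) holds with a constant $\lesssim1$.

**Regularity.** Both $D$ and $R_b$ preserve $\mathcal U$ and $\mathcal U^\perp$. The operator $D$ is a scalar of order $1$ on $\mathbb Rz$, and a scalar of order $\varsigma$ on $\mathcal W$. So (7) gives
$$\|D^{-\alpha}R_bD|_{\mathcal U^\perp}\|\lesssim1+\varepsilon\varsigma^{-\alpha}+\tau\varsigma^{-a}\lesssim1 .$$
On $\mathcal U$, the operator $1\otimes1+1_c\otimes1_c$ has trace $1+p$ and determinant $p(1-p)$, so $9D^2\succeq p/3$ there. Also $9D^2(1-1_c)=(1-p)1$, so $\|D^{-2}1\|\lesssim1$. On this subspace $R_b=(1-e)\,1\otimes1+eI$, where $e=(1+1/s+1/\tau)^{-1}\le p$. Since $\|D\|\le1$,
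$$\|D^{-\alpha}R_bD|_{\mathcal U}\|\le\|D^{-2}1\|+p\,\|D^{-1}|_{\mathcal U}\|\lesssim1.$$
Thus (RC) holds with a constant $\lesssim1$.

**Separation.** For $b\ne b'$, we have $(R_b-R_{b'})z=s(b-b')/\mathsf d$ and $\|b-b'\|^2\ge\delta^2p/2$. Also $s^2\delta^2p\ge\varepsilon^2/8$ and $\|z\|_{\mathcal H}\le3$. Therefore
$$\|(R_b-R_{b'})S\|\ge\varepsilon/48. \tag{8}$$

### B.2 Information in one step

Let $\mathsf P_t^b$ be the transition matrix, and put $\mathcal I(t)=\sum_x\pi(x)\,\mathrm{KL}\big(\mathsf P^b_t(x,\cdot)\,\|\,\mathsf P_t^{b'}(x,\cdot)\big)$.

**Lemma B.1.** *For all $t>0$, $\mathcal I(t)\le128(\varepsilon/s)^2\min(1,t/\tau)$. For $t>\Lambda s$, $\mathcal I(t)\lesssim\varepsilon^6$.*

*Proof.* The indicator of a hub lies in $\mathcal U\oplus\mathbb Rz$. By the spectral description above, hub-to-hub transition probabilities do not depend on $b$. For a cell $y$, conditioning on the first jump gives
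$$\mathsf P_t^b(y,x)=e^{-t/\tau}1_{x=y}+\widetilde{\mathsf P}^b_t(y,x),$$
$$\widetilde{\mathsf P}_t^b(y,x)=\int_0^t\frac{e^{-v/\tau}}\tau\sum_\zeta\frac{1+\zeta b_y}2\,\mathsf P^b_{t-v}(\zeta,x)\,dv .$$
Let $\varrho=(1+\delta)/(1-\delta)$. Replacing $b$ by $b'$ changes cell-to-hub probabilities by a factor in $[\varrho^{-1},\varrho]$. By reversibility, the same holds for hub-to-cell probabilities. Hence every $\widetilde{\mathsf P}_t^b(y,x)$ changes by a factor in $[\varrho^{-2},\varrho^2]$.

Under $\pi$, the total mass of $\widetilde{\mathsf P}_t^{b'}$ is $p(1-e^{-t/\tau})$. By reversibility, the hub-to-cell mass is no larger. Bounding KL by the chi-square divergence gives
$$\mathcal I(t)\le2(\varrho^2-1)^2p(1-e^{-t/\tau})\le512\,\delta^2p\min(1,t/\tau).$$
Since $\delta^2p\le\varepsilon^2/(4s^2)$, the first claim follows.

For $t>\Lambda s$, the gap gives $|\mathsf P_t^b(x,x')/\pi(x')-1|\le e^{-\Lambda/2}/\min\pi\lesssim\varepsilon^3$. The chi-square divergence is then $\lesssim\varepsilon^6$. $\square$

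### B.3 Passing to continuous paths

Join each hub to each cell by an edge of length one. This gives a planar metric graph $\Gamma$. Interpolate the features linearly along the edges, and add the kernel $\min(t,t')-tt'$ within each edge. The resulting kernel is continuous and satisfies (BK). Its space is $H^1(\Gamma)$, normed as the orthogonal sum of the piecewise linear functions and the spaces $H_0^1$ of the edges.

The graph and its kernel depend only on $(\bar J,\vartheta)$, which ranges over a countable set. Place these graphs in well separated unit squares of $\mathbb R^2$, and let the kernel vanish between different graphs. This is the kernel of Proposition 6.1.

**Lemma B.2.** *For small $\eta>0$ there are reversible processes on $\Gamma$, indexed by $b$, with continuous paths and a common invariant law. They belong to $\mathcal P$ if $c_\star\ge c_0(\beta)$ and $w_\star\le1/3$. They satisfy (8) with $\varepsilon/49$ in place of $\varepsilon/48$. On any fixed schedule, their sample laws converge in total variation to those of the chains as $\eta\to0$.*

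*Proof.* We use a speed measure with dense atoms, as in Feller & McKean (1956). Take distinct points $y_1,y_2,\dots$ that are dense in the open edges. Put $\mathsf m=\sum_i2^{-i}\delta_{y_i}$ and $\pi_\eta=(1-\eta)\pi+\eta\mathsf m$. Give the edge $e=\{\zeta,y\}$ the conductance $c_e=\pi(\zeta)L_b(\zeta,y)$.

The form $\mathcal D(f)=\sum_ec_e\int_e|f'|^2$ on $H^1(\Gamma)$ is a regular, conservative, local Dirichlet form in $L^2_{\pi_\eta}$. Such a form defines a reversible process with continuous paths (Fukushima et al., 2011, Theorems 7.2.1–7.2.2). The injection $S_\eta$ has dense range. All limits below are taken as $\eta\to0$ with the finite family fixed.

*Convergence.* Identify $L^2_{\pi_\eta}$ with $L_\pi^2\oplus L^2_{\mathsf m}$ through $\iota_\eta f=(\sqrt{1-\eta}\,f|_{\mathcal V},\sqrt\eta f)$. Viewing $\iota_\eta$ as a map on $H^1(\Gamma)$, we have
$$R_\eta=\iota_\eta(\mathcal D+\iota_\eta^*\iota_\eta)^{-1}\iota_\eta^*.$$
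Now $\iota_\eta\to\iota_0$ in norm, and the form $\mathcal D+\iota_0^*\iota_0$ is coercive. Solutions of the limit equation are linear on the edges, where $\mathcal D$ reduces to the Dirichlet form of the chain. Hence $R_\eta\to R_b\oplus0$ in norm. This gives the claims on the gap and on the separation.

By continuous functional calculus, the transfer operators also converge in norm at each $t>0$. So the probability of each sample in $\mathcal V^{n+1}$ converges to its probability under the chain. These limits sum to one, which gives convergence in total variation.

*Spectral decay.* Write $D_\eta^2=I_0+I_1$, where $I_0$ and $I_1$ are the integral operators of the interpolated kernel and of the edge kernels. Then $I_0$ has rank $|\mathcal V|$ and tends to $D^2\oplus0$, while $\lambda_{i+1}(I_1)\le\eta2^{-i}$. Weyl's inequality gives (SD).

*Regularity.* Let $\|f\|_{\mathcal H}\le1$ and $u=R_\eta f$. Put $v=(f-u)/c_e$ on each open edge $e$, and $v=0$ on $\mathcal V$. Since $|f-u|\le2$, we have $\|v\|_{L^2_{\pi_\eta}}\to0$.

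Testing the resolvent equation against $H_0^1(e)$ shows that $u-I_1v$ is linear on each edge. Hence so is $u-D_\eta^2v$, and its vector $q$ of vertex values tends to $R_b(f|_{\mathcal V})$. This piecewise linear function equals $D_\eta^2g$, where $g=D^{-2}q/(1-\eta)$ on $\mathcal V$ and $g=0$ elsewhere. Therefore
$$D_\eta^{-\alpha}u=D_\eta^{2-\alpha}(v+g)\longrightarrow D^{-\alpha}R_b(f|_{\mathcal V})\oplus0 .$$
All these limits are uniform in $f$, so (RC) follows from App. B.1. $\square$

### B.4 Proofs of Proposition 6.1 and Theorem 6.2

*Proof of Proposition 6.1.* Suppose that (4) fails. By the chain rule and Lemma B.1, the sample laws of any two chains have KL divergence
$$\sum_i\mathcal I(\Delta_i)\le128J+O(n\varepsilon^6)\le129J.$$
By Fano's inequality, every test of $b$ has average error at least
$$1-\frac{129J+\log2}{(\bar J/8)\log2}\ge\frac12 .$$
An estimator with accuracy $\varepsilon/100$ identifies $b$ with probability at least $3/4$ for the processes of Lemma B.2. Choose $\eta$ so that the total variation distances in that lemma are below $1/10$. The same test then has error less than $1/2$ for the chains, a contradiction. $\square$

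*Proof of Theorem 6.2.* Put $r=r_k$. Suppose that a schedule with $k$ rates and $n\le\varepsilon^{-2}\sigma^{-r}/\Lambda$ reaches accuracy $\varepsilon/100$. Since $r\le3$, Proposition 6.1 applies.

The choice $s=1$, $\varsigma=\sigma$ gives $J=\sigma^{-\rho}$ and hence $n>\varepsilon^{-2}\sigma^{-\rho}$. This is a contradiction if $r=\rho$, which includes $k=\infty$.

Let $r>\rho$, so that $0=x_0<\dots<x_k=\alpha$. For each $j<k$ and $s=\sigma^{x_j}$, we can choose $\varsigma$ so that
$$Js^2\tau=\sigma^{\psi(x_j)}.$$
For $j=0$, take $\varsigma=\sigma$ if $\rho\ge a$, and $\varsigma=1$ otherwise. For $j\ge1$, take $\varsigma=\sigma^{\min(1,x_j/a)}$, which gives $\tau=s$ and $J=\varsigma^{-2\beta}$.

If no step lay in $(\Lambda\sigma^{x_{j+1}},\Lambda\sigma^{x_j}]$, the left side of (4) would be at most
$$n\Lambda\sigma^{x_{j+1}}/\tau\le\varepsilon^{-2}\sigma^{\psi(x_j)}/\tau=Js^2/\varepsilon^2 .$$
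So each of these $k$ intervals contains a step. By (4) with $s=\varepsilon=\sigma^{x_k}$, so does $(0,\Lambda\sigma^{x_k}]$. The schedule thus has $k+1$ distinct steps, a contradiction. Rescaling $\varepsilon$ by 100 finishes the proof. $\square$

## C Upper bounds

We use the parameters of Sec. 5, so that $k\lesssim\Lambda$. Implicit constants do not depend on $c_1$, which is chosen last.

### C.1 Sample size and integration bias

By Lemma A.1, $x_1\le x_j-x_{j-1}\le r+2\alpha$ for $1\le j\le k$. Hence
$$1/h_1\le\ell_j\lessapprox\varepsilon^{-2}\sigma^{-r}.$$
The number of observations is therefore $\lesssim\sum_jB_j\ell_j\lessapprox N$.

Apply Lemma A.3 with step $h_j$ to $\chi_{s_j}$ and to $\chi_{s_{j-1}}$. The integrals telescope to $\int(\chi_{s_k}-\chi_{s_0})E_t\,dt$. Hence $\mathbb E\widehat H=S^*\widetilde RS$, where
$$\|\widetilde R-R\|\le2s_k+O(k\Lambda e^{-\Lambda})\le3\varepsilon. \tag{9}$$

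### C.2 Estimator's variance

Let $Z_1,\dots,Z_B$ be the values of one Hilbert-valued statistic on the bursts of one level. Bursts $i<i'$ are separated by time at least $i'-i$. Condition on the end of the first burst and on the start of the second. The gap then bounds their covariance by $e^{-w_\star(i'-i)}\mathbb E\|Z_1\|^2$. So the average $\bar Z$ satisfies
$$\mathbb E\|\bar Z-\mathbb E\bar Z\|^2\lesssim\mathbb E\|Z_1\|^2/B. \tag{10}$$

**Proposition C.1.** *Let $|\varphi|\le1$. If $j\ge2$, or if $j=1$ and $\nu=0$, then*
$$\mathbb E\big\|C_\gamma^{-1/2}(\widehat T_j[\varphi]-\mathbb E\widehat T_j[\varphi])\big\|_{\rm HS}^2\lessapprox\Lambda^{-c_1}\varepsilon^2.$$
*If $\nu=0$, the same bound holds for $\widehat C$.*

*Proof.* Write $s=s_{j-1}$, $h=h_j$ and $\ell=\ell_j$. Put
$$J=\lceil\sigma^{-2\beta}\rceil,\qquad\Theta=\max_{i\le J}\ i\min(s,i^{-a/(2\beta)}),\qquad\xi=C_\gamma^{-1/2}\phi.$$
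Let $F$ be either $\xi$ or $\xi\otimes\phi$. In both cases $\mathbb E\langle F,v\rangle^2\le\|v\|^2$ for all $v$. Also $\mathbb E\|F\|^2\le\mathrm{tr}(C_\gamma^{-1}C)\lesssim J$, by (SD) if $\beta<1$ and by $\mathrm{tr}\,C\le1$ if $\beta=1$.

Let $F_l\in L^2_\pi$ be the coordinates of $F$. The operator $\Sigma=\sum_lF_l\otimes F_l$ then has norm at most one and trace $\lesssim J$. Von Neumann's trace inequality gives
$$|\mathbb E\langle F(X_0),F(X_t)\rangle|=|\mathrm{tr}(\Sigma A_t)|\lesssim\sum_{i\le J}\mathrm{sv}_i(A_t).$$
Since $A_t=R(I-L)A_t$, Lemma A.2 and (6) give
$$\mathrm{sv}_i(A_t)\lessapprox\min(1,i^{-a/(2\beta)}/t)\qquad(0<t\le3\Lambda).$$
Sum over $i\le J$ and over the lags $0,h,\dots,(\ell-1)h$. For any numbers $|d_i|\le1$ we obtain
$$\mathbb E\Big\|\sum_{i<\ell}d_iF(Y_i)\Big\|^2\lessapprox\ell\,(J+\Theta/h). \tag{11}$$

Grouped by the later observation, the statistic of one burst in $C_\gamma^{-1/2}\widehat T_j[\varphi]$ has the form
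$$Z=\frac h\ell\sum_{l<2\ell}\Big(\sum_{i<\ell}d_{l,i}\,\xi(Y_i)\Big)\otimes\phi(Y_l),\qquad|d_{l,i}|\le1 .$$
By (BK), Minkowski's inequality and (11), $\mathbb E\|Z\|_{\rm HS}^2\lessapprox h^2\ell(J+\Theta/h)$. We have $B_j\ge N/\ell$ and $h\ell\le3s$. So by (10), the variance in question is
$$\lessapprox s^2(J+\Theta/h)/N.$$
For $\widehat C$, take $F=\xi\otimes\phi$ in (11). This gives the same bound with $j=1$.

It remains to check that $s^2(J+\Theta/h)\lessapprox\sigma^{-r}$. By (1), it suffices to show that
$$s^2J\lessapprox\sigma^{-\rho}\qquad\text{and}\qquad s^2\Theta\lessapprox\sigma^{\psi(x_{j-1})}.$$
If $j=1$ and $\nu=0$, both follow from $\rho=2\beta$ and $\Theta\le\max(1,J^{1-a/(2\beta)})$.

Let $j\ge2$. The first inequality follows from $2x_{j-1}\ge\nu$. If $x_{j-1}\ge a$, the second follows from $\Theta\le Js$. If $x_{j-1}<a$, then $a>2\beta$ by Lemma A.1. Bounding the minimum in $\Theta$ by a weighted geometric mean gives $\Theta\le s^{1-2\beta/a}$, which is the required bound. $\square$

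### C.3 Error of Algorithm 1

Let $\nu=0$ and take $c_1$ large. By Proposition C.1, Markov's inequality and a union bound over the levels, with probability at least $3/4$,
$$\|C_\gamma^{-1/2}(\widehat H-\mathbb E\widehat H)\|\le\varepsilon,\qquad\|C_\gamma^{-1/2}(\widehat C-C)\|\le\varepsilon/2 .$$
Since $\varepsilon\le\sqrt\gamma$, the second bound gives $\frac12C_\gamma\preceq\widehat C_\gamma\preceq2C_\gamma$. As $H=CG_\star$,
$$\widehat G-G_\star=\widehat C_\gamma^{-1}\big(\widehat H-H-(\widehat C-C)G_\star-\gamma G_\star\big).$$
Using (5), (9) and $\gamma\|C_\gamma^{-1/2}C^{a/2}\|\le\gamma^{\alpha/2}=\varepsilon$, we conclude that
$$\mathcal E(\widehat G)\le\|C_\gamma^{1/2}(\widehat G-G_\star)\|\lesssim\varepsilon .$$

### C.4 Error of Algorithm 2

Let $\nu>0$. Then $0<a\le2\beta$, $\rho=2-a$ and $x_1=r-2+2a\ge a$. Consequently $s_1\le u_m\le s_0$ for all $m<M$, and
$$1/B_1\le\ell_1/N\lessapprox\Lambda^{-c_1}\sigma^{2\alpha+r-x_1}=\Lambda^{-c_1}\gamma^2. \tag{12}$$

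**Population equations.** Put
$$K_m=\int_0^\infty\chi'_{u_m}(t)E_t\,dt,\qquad U_m=\int_0^\infty(1-\chi_{u_m}(t))E_t\,dt.$$
We have $E_t=-R\,\partial_tE_t$. Integration by parts gives the first relation below, and Lemma A.2 with (6) gives the second:
$$(I-K_m)R=U_m,\qquad\|Q_{\sigma_m}K_m\|\lesssim\sigma_m^a/u_m=1/\Lambda. \tag{13}$$
As in (9), Lemma A.3 shows that $\mathbb E\widehat K_m=S^*\widetilde K_mS$ and $\mathbb E\widehat U_m=S^*\widetilde U_mS$, where $\|\widetilde K_m-K_m\|\lesssim e^{-\Lambda}$ and $\|\widetilde U_m-U_m\|\le3\varepsilon$.

**Concentration.** We claim that for large $c_1$, with probability at least $3/4$, the following hold for all $m<M$:
$$\|\widehat C-C\|+\|\widehat K_m-S^*K_mS\|\le\gamma/\Lambda, \tag{14}$$
$$\big\|C_{\gamma_m}^{-1/2}\big((\widehat C-\widehat K_m)G_\star-\widehat U_m\big)\big\|\lesssim\varepsilon. \tag{15}$$

Write $\widehat K_m=\sum_q\omega_q\widehat T_{1,q}$. The weights are nonnegative and vanish for $qh_1>2u_m$. Lemma A.3, applied to the constant function, gives $\sum\omega_q\le2$ and $|1-\sum\omega_q|\lesssim u_m$. The burst statistics in (14) are therefore bounded, and (14) follows from (10), (12) and Markov's inequality.

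The mean of the operator in (15) has norm $\lesssim\varepsilon$, by the population equations. Proposition C.1 controls the fluctuations from the levels $j\ge2$, because $\gamma_m\ge\gamma$. For level one, put $V=G_\star^*\phi$. Before multiplication by $C_{\gamma_m}^{-1/2}$, the statistic of one burst is
$$Z=\frac1{\ell_1}\sum_{i<\ell_1}\phi(Y_i)\otimes\Big(V(Y_i)-\sum_q\omega_qV(Y_{i+q})-\sum_qw_q\phi(Y_{i+q})\Big),$$
where the weights $w_q$ of $\widehat T_1[\chi_{s_1}-\chi_{u_m}]$ satisfy $\sum|w_q|\le2u_m$.

We show that $\mathbb E\|Z\|_{\rm HS}^2\lesssim u_m^2$. Since $\|V\|\le c_\star$, it suffices by Minkowski's inequality to prove, for $t=qh_1\le2u_m$,
$$\mathbb E\Big\|\frac1{\ell_1}\sum_{i<\ell_1}\phi(Y_i)\otimes\big(V(Y_{i+q})-V(Y_i)\big)\Big\|^2_{\rm HS}\lesssim t^2. \tag{16}$$
By (5), $V=R\phi$ coordinatewise. Hence $A_tV-V=\int_0^tA_v(V-\phi)\,dv$ has norm $\lesssim t$ almost everywhere. The centered increment $\zeta_i=V(Y_{i+q})-A_tV(Y_i)$ satisfies
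$$\mathbb E\|\zeta_i\|^2\le\mathbb E\|V(X_t)-V(X_0)\|^2=2\,\mathbb E_\pi\langle V,V-A_tV\rangle\lesssim t .$$
By the Markov property, the terms $\phi(Y_i)\otimes\zeta_i$ are orthogonal when their indices differ by at least $q$. Their average thus has second moment $\lesssim qt/\ell_1=t^2/(\ell_1h_1)\le t^2$. This proves (16).

By (10) and (12), the variance from level one in (15) is
$$\lesssim\frac{u_m^2}{\gamma_mB_1}\lessapprox\Lambda^{-c_1}\sigma_m^{2a-2}\sigma^4\le\Lambda^{-c_1}\varepsilon^2 .$$
Markov's inequality and a union bound over the levels and the $M\le\Lambda$ horizons prove the claim.

**Stability.** Assume (14) and (15). Then $\frac12C_{\gamma'}\preceq\widehat C_{\gamma'}\preceq2C_{\gamma'}$ for all $\gamma'\ge\gamma$. By the Löwner–Heinz inequality, the same comparison holds for the powers $-1$ and $-a$.

Let $\|f\|\le1$ and $v=(\widehat G-G_\star)f$. By (5) and (15), the objective (3) is $\lesssim\Lambda\varepsilon^2$ at $G_\star f$, and hence also at $\widehat Gf$. The triangle inequality gives
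$$\sum_{m<M}\|C_{\gamma_m}^{-1/2}(\widehat C-\widehat K_m)v\|^2+\varepsilon^2\|C_\gamma^{-a/2}v\|^2\lesssim\Lambda\varepsilon^2. \tag{17}$$
Put $y=\|C_\gamma^{1/2}v\|$ and $P_m=Q_{\sigma_m}-Q_{\sigma_m/2}$. Splitting the spectrum of $C$ at $\gamma$ gives
$$y^2\le2\sum_{m<M}\|P_mSv\|^2+4\varepsilon^2\|C_\gamma^{-a/2}v\|^2. \tag{18}$$
Every $g\in L^2_\pi$ satisfies $\|P_mg\|\le\sqrt5\,\|C_{\gamma_m}^{-1/2}S^*g\|$. Write $Sv=(I-K_m)Sv+K_mSv$, and use (13), (14) and $\|v\|\le y/\sqrt\gamma$. We obtain
$$\|P_mSv\|\lesssim\|C_{\gamma_m}^{-1/2}(\widehat C-\widehat K_m)v\|+y/\Lambda .$$
With (17) and (18), this yields $y^2\lesssim\Lambda\varepsilon^2+y^2/\Lambda$. For small $\varepsilon$ the last term is absorbed, and
$$\mathcal E(\widehat G)\le\|C_\gamma^{1/2}(\widehat G-G_\star)\|\lesssim\sqrt\Lambda\,\varepsilon .$$

### C.5 Proof of Theorem 6.3

Fix $c_1$ large enough for App. C.3 and C.4. In both cases, a schedule with $k$ rates and $\lessapprox\varepsilon^{-2-r_k/\alpha}$ observations gives error $\lesssim\sqrt\Lambda\,\varepsilon$ with probability at least $3/4$, uniformly over $\mathcal P$. Running the construction with $\varepsilon/\Lambda$ in place of $\varepsilon$ gives error at most $\varepsilon$ and changes the sample size only by a power of $\Lambda$. $\square$
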